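# A Relative Entropy Proof of the Steady-State Error Formula for Prediction Over Hierarchical Structures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the exponentiated gradient mixture of the finite state (FS) predictors defined on a hierarchy. Vanli, Gokcesu, Sayin, Yildiz, and Kozat obtained its steady-state mean square error (MSE) by linearizing the update and solving a matrix-weighted energy recursion. We prove their formula from one scalar identity for the relative entropy, without approximating the algorithm. The proof covers dependent and unbounded data as well as singular autocorrelation matrices. The formula holds up to a remainder $o(\mu)$ in the learning rate $\mu$, under a noise model that the original derivation uses implicitly. Two examples show that neither the remainder nor the noise model can be omitted.**

***Index Terms*—Sequential prediction, exponentiated gradient, steady-state analysis, relative entropy, hierarchical modeling.**

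## I. Introduction

### A. Preliminaries

We study the sequential prediction of a real sequence $d_t$ by a weighted average of $K$ predictors. In [1], these are the FS predictors obtained by pruning a hierarchy of states, and their weights are learned by the exponentiated gradient (EG) algorithm [2]. With a constant learning rate $\mu$, the weights keep fluctuating, so the MSE stays above the error $\sigma_n^2$ of the best fixed weight vector $w_o$. The main theorem of Vanli *et al.* [1, Theorem 1] quantifies this effect for small $\mu$:
$$\mathrm{MSE}=\frac{2\sigma_n^2}{2-\mu\,\mathrm{Tr}\{\Lambda\bar J^T\}}.$$

The trace, defined in Section II, has a simple meaning. It is the expected variance of the $K$ predictions when one of them is drawn according to $w_o$. Such a variance is also the second derivative of the logarithm of the EG normalizing constant. Hence, a Taylor expansion in one real variable produces it directly.

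### B. Relevant Work

Hill and Williamson [3] related the learning rate of EG algorithms to their MSE, and Donmez *et al.* [4] gave an approximate transient analysis of EG mixtures. The derivation in [1] combines the Euler discretization of [3] with an energy argument of the kind developed in [5]. It rotates to the eigenbasis of the autocorrelation matrix, introduces a free weight matrix, factors the expectations, and freezes a Jacobian at $w_o$. It then sets the weight matrix to the inverse of this Jacobian, which is singular. The approximation errors are not estimated. We know of no other proof of the theorem.

Our ingredients are standard. The relative entropy is the potential used by Kivinen and Warmuth [2]. Exact one-step identities for general mirror descent appear in Lei and Zhou [6, Lemma 9] and Azizan and Hassibi [7], and our identity (10) is their entropic case. The lower bounds in [6] require regularity that the entropy lacks at the boundary of the simplex. Setting a stationary drift to zero is the idea behind [5] and [8], and small step size limits of the mirror descent variance are studied in [9]. Handling dependent data through the slow motion of the iterates follows, e.g., [10]. Passing to a bounded function of a potential is a familiar device in drift arguments.

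### C. Contributions

We replace the matrix recursion of [1] by the scalar identity (10). If one grants, as [1] does, that the potential is stationary and that the Jacobian may be frozen, then this identity and the hypothesis of the theorem give the formula at once. The rest of our proof removes these two suppositions. Averaging the increments of the relative entropy $D_t$ bounds the excess error from above, and averaging those of $e^{-D_t}$ gives the matching lower bound. No discretization, change of basis, or independence assumption is needed.

The theorem is printed in [1] as an equality, although it is derived there as a small-$\mu$ approximation. Read as an exact identity, it is false. We therefore state it with its remainder and with its modeling assumptions written out.

### D. Organization of the Paper

Section II sets up the model. Section III states the theorem and recalls why it applies to the efficient hierarchical algorithm. Section IV gives the two examples, and Section V concludes. The proofs are in the appendices.

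## II. Finite State Prediction and the Stochastic Model

A hierarchy is a finite rooted tree of depth $h$ with a predictor at each node. At time $t$, the current state selects a root-to-leaf path, called the active path. An FS predictor is a pruning, i.e., a set of nodes that meets every root-to-leaf path exactly once. It outputs the prediction of its node on the active path.

Let $y_t\in\mathbb R^K$ collect the outputs of all FS predictors. Starting from uniform weights $w_1$, the mixture computes
$$\hat d_t=w_t^Ty_t,\qquad e_t=d_t-\hat d_t,\qquad w_{t+1}[k]\propto w_t[k]\exp(\mu e_ty_t[k]),\tag{1}$$
where the weights sum to one. As in [1, Appendix A], the square loss is scaled so that its derivative is the error, up to sign. For a probability vector $w$, the Jacobian in [1] is
$$J(w)=\mathrm{diag}(w)-ww^T.\tag{2}$$
Thus $y^TJ(w)y$ is the variance of the entries of $y$ under $w$.

We denote steady-state values by
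$$\langle X\rangle=\lim_{N\to\infty}\frac1N\sum_{t=1}^NE[X_t].\tag{3}$$
This equals $\lim_tE[X_t]$ whenever that limit exists, as [1] assumes for the errors. In general, we take (3) along any sequence of horizons on which the finitely many bounded averages used below converge. Our results then hold for every limit point.

Let $n_t=d_t-w_o^Ty_t$, $\sigma_n^2=\langle n^2\rangle$, and $\mathrm{MSE}=\langle e^2\rangle$. Let $\mathcal F_t$ be generated by the pairs $(y_r,d_r)$ with $r<t$, and put $B_t=1+|d_t|+\|y_t\|_\infty$. Logarithms of vectors are taken entrywise. The model is as follows.

- **A1 (noise).** The probability vector $w_o$ has positive entries, and $E[n_t(y_t[k]-y_t[l])\mid\mathcal F_t]=0$ for all $k,l$.
- **A2 (moments).** The variables $B_t^4$ are uniformly integrable, $E[y_ty_t^T]\to R$, and, in the spectral norm,
$$\gamma_m\triangleq\limsup_{t\to\infty}E\Big\|\frac1m\sum_{r=t}^{t+m-1}y_ry_r^T-R\Big\|\to0\quad\text{as }m\to\infty.\tag{4}$$
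- **A3 (choice of optimum).** The space $V=\mathrm{range}(R)+\mathrm{span}(\mathbf 1)$ contains $\log w_o$ and, almost surely, every $y_t$.

These conditions make explicit the setting of [1, Appendix A]. There, (51) and (52) require $w_o$ to be positive. Equation (49) involves fourth-order moments, and (49) and (54) discard the noise cross terms, which is what A1 permits. Equations (50) and (54) treat $y_t$ as independent of the past. Independence gives $\gamma_m=O(m^{-1/2})$, but our condition (4) also holds for stationary ergodic outputs by the ergodic theorem. Finally, the optimal weights are the probability vectors in $w_o+V^\perp$. Hence A3 is automatic when the optimum is unique, as [1, (45)] presupposes.

*Remark 1:* On a hierarchy, the optimum is usually not unique. If two disjoint subtrees can each be pruned in two ways, the four resulting outputs satisfy $y[11]+y[22]=y[12]+y[21]$. For stationary outputs, A3 then only selects the optimum. Indeed, $y_t\in\mathrm{range}(R)$ almost surely, so all optima have the same noise $n_t$. The optimum of largest entropy is positive, because the entropy has infinite inward slope at the boundary. Its first-order condition is $\log w_o\in V$.

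To match the notation of [1], write $J=J(w_o)$, $R=T\Lambda T^T$ with $T$ orthogonal and $\Lambda$ diagonal, and $\bar J=T^TJT$. The hypothesis of [1] concerns the variable $\|\bar d_t\|^2_{\bar J_t^T\Sigma\bar J_t}$, where $\bar d_t=T^Ty_t$ and $\bar J_t=T^TJ(w_t)T$, and it is applied with $\Sigma=\bar J^{-1}$. Since $J\mathbf 1=0$, we allow any generalized inverse: $\Sigma=T^TST$ for a fixed $S$ with $JSJ=J$. In the original coordinates, this variable and the trace are
$$q_t=y_t^TJ(w_t)SJ(w_t)y_t,\qquad \tau=\mathrm{Tr}\{\Lambda\bar J^T\}=\mathrm{Tr}\{RJ\}.\tag{5}$$

## III. Steady-State Performance Over Hierarchical Structures

### A. Error of the Sequential Combination

**Theorem 1:** In the model A1–A3, suppose that $q_t$ and $e_t^2$ are asymptotically uncorrelated, i.e., $\mathrm{Cov}(q_t,e_t^2)\to0$ as $t\to\infty$. Then, as $\mu\to0$, the mixture (1) satisfies
$$\mathrm{MSE}=\frac{2\sigma_n^2}{2-\mu\,\mathrm{Tr}\{\Lambda\bar J^T\}}+o(\mu).\tag{6}$$

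*Proof:* See Appendix A. ■

The theorem identifies the leading term of the excess MSE. Example 1 below shows that the $\mu^2$ term of the fraction is wrong in general, so no further term of its expansion can be claimed. Remark 2, after the proof, sharpens the remainder under the independence assumption of [1].

### B. Efficient Computation of the Combination

Theorem 1 also describes the efficient algorithm of [1], because (1) can be evaluated exactly along the active path. We include this fact for completeness. The argument is that of context tree weighting [11], [12], phrased with stopping probabilities as in [13], and Theorem 1 does not depend on it.

For a node $c$ with prediction $\hat d_t^{\,c}$, let $L_c=\exp(\mu\sum_re_r\hat d_r^{\,c})$, where the sum is over the past times at which $c$ was active. Set $Z_c=L_c$ at the leaves and $Z_c=L_c+\prod_{c'\text{ child of }c}Z_{c'}$ elsewhere.

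**Lemma 1:** If the active path is $c_0,\dots,c_h$, then $\hat d_t=M_0$, where
$$M_h=\hat d_t^{\,c_h},\qquad M_i=\frac{L_{c_i}}{Z_{c_i}}\hat d_t^{\,c_i}+\Big(1-\frac{L_{c_i}}{Z_{c_i}}\Big)M_{i+1}.\tag{7}$$
After initialization, each round of the mixture takes $O(h)$ arithmetic operations.

*Proof:* See Appendix B. ■

## IV. Examples

Both examples use $K=2$, $y_t=(1,-1)^T$, and $w_o=(1/2,1/2)^T$. Then $\tau=1$, $n_t=d_t$, and
$$\hat d_t=\tanh z_t,\qquad z_{t+1}=z_t+\mu e_t,\qquad z_1=0.$$

### A. The Remainder Cannot Be Omitted

*Example 1:* Given the past, let $d_t=\hat d_t\pm1$ with probabilities $(1\mp\hat d_t)/2$. Then $E[d_t\mid\mathcal F_t]=0$, and A1–A3 hold with bounds independent of $\mu$. Moreover, $e_t^2=1$, so $e_t^2$ is uncorrelated with $q_t$ for every choice of $\Sigma$.

Put $\zeta=\langle\hat d^{\,2}\rangle$. We have $\mathrm{MSE}=1$ and $\sigma_n^2=1-\zeta$, so (6) without a remainder would force $\zeta=\mu/2$. The variance $v_t$ in (10) equals $1-\tanh^2(z_t+s)$ for some $|s|\le\mu|e_t|$. Hence $v_t\le1-\hat d_t^{\,2}+2\mu|e_t\hat d_t|$, and (11) gives
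$$\zeta\le\frac\mu2\big(1-\zeta+2\mu\sqrt\zeta\big),\qquad\text{so}\qquad\zeta\le\frac\mu2-\frac{\mu^2}4+O(\mu^{5/2}).$$

This source depends on $\mu$ only in order to make the covariance vanish exactly. If the $d_t$ are independent fair signs, then $E[e_t^2\mid\mathcal F_t]=1+\hat d_t^{\,2}$, and the same bound gives $\zeta\le\mu/2+O(\mu^{5/2})$. Exact equality would now require $\zeta=\mu/(2-\mu)\ge\mu/2+\mu^2/4$.

### B. The Noise Model Cannot Be Omitted

*Example 2:* Let $d_t=(-1)^t$. All covariances vanish, $w_o$ minimizes the time-averaged loss, and $\sigma_n^2=1$. However, A1 fails. For $u_t=-d_tz_t$, we have
$$|e_t|=1+\tanh u_t,\qquad u_{t+1}=-u_t+\mu(1+\tanh u_t).$$
For $\mu\le1$, this map has derivative in $(-1,0]$, so $u_t$ converges to its fixed point $\mu/2+O(\mu^2)$. Thus $\mathrm{MSE}=1+\mu+O(\mu^2)$, whereas the fraction in (6) is $1+\mu/2+O(\mu^2)$.

## V. Conclusion

The steady-state formula of [1] expresses a balance in the relative entropy between the optimal and the current weights. On average, each step lowers it by $\mu$ times the excess error and raises it by $\mu^2/2$ times the product of the squared error and the variance of the predictions. Equating the two gives the formula for the actual EG recursion, including dependent data and the singular autocorrelation matrices that hierarchies produce.

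## Appendix A: Proof of Theorem 1

Constants in $O(\cdot)$ do not depend on $t$, $\mu$, or $m$. Put $\delta_t=w_o-w_t$ and $a_t=\delta_t^Ty_t$, so that $e_t=n_t+a_t$. The vector $\delta_t$ is $\mathcal F_t$-measurable and its entries sum to zero. Hence A1 gives $E[n_ta_t\mid\mathcal F_t]=0$. With $\zeta=\langle a^2\rangle$, it follows that
$$\mathrm{MSE}=\sigma_n^2+\zeta,\qquad E[e_ta_t\mid\mathcal F_t]=E[a_t^2\mid\mathcal F_t].\tag{8}$$

*1) The identity and the upper bound:* Define
$$\psi(s)=\log\sum_kw_t[k]e^{sy_t[k]},\qquad w_t(s)[k]=w_t[k]e^{sy_t[k]-\psi(s)}.$$
Then $w_t(0)=w_t$ and $w_t(\mu e_t)=w_{t+1}$. The derivatives $\psi'(s)$ and $\psi''(s)$ are the mean and the variance of the entries of $y_t$ under $w_t(s)$. Their mean absolute deviation is $\|w_t'(s)\|_1$, which is therefore at most $B_t$. Since $|e_t|\le B_t$,
$$\|w_t(s)-w_t\|_1\le\mu B_t^2\qquad\text{for }|s|\le\mu|e_t|.\tag{9}$$

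Let $D_t=\sum_kw_o[k]\log(w_o[k]/w_t[k])\ge0$. Taylor's theorem for $\psi$ gives
$$\Delta_t\triangleq D_{t+1}-D_t=\psi(\mu e_t)-\mu e_tw_o^Ty_t=-\mu e_ta_t+\frac{\mu^2}2e_t^2v_t,\tag{10}$$
where $v_t=y_t^TJ(w_t(s))y_t\in[0,\|y_t\|_\infty^2]$ for some $|s|\le\mu|e_t|$. The partial sums of $\Delta_t$ are at least $-D_1\ge-\log K$. Averaging (10) and using (8), we obtain
$$\zeta\le\frac\mu2\langle e^2v\rangle=O(\mu).\tag{11}$$

*2) The weights are close to $w_o$:* Let $b_t=\log w_o-\log w_t$, $\beta_t=\|b_t\|_\infty$, and $p=\min_kw_o[k]$. The entries $\delta_t[k]=w_o[k](1-e^{-b_t[k]})$ and $b_t[k]$ have the same sign, and
$$\tfrac p2\min(1,|b_t[k]|)\le|\delta_t[k]|\le|b_t[k]|.$$
By (1) and A3, $b_t\in V$, so $b_t=Ru+c\mathbf 1$ with $\|u\|=O(\beta_t)$. Keeping only the term of $\delta_t^Tb_t$ with the largest $|b_t[k]|$, and then applying Cauchy–Schwarz, gives
$$\tfrac p2\,\beta_t\min(1,\beta_t)\le\delta_t^Tb_t=\delta_t^TRu=O\Big(\beta_t\sqrt{\delta_t^TR\delta_t}\Big).\tag{12}$$

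For $t\le r<t+m$, we have $\delta_t^Ty_r=a_r+(w_r-w_t)^Ty_r$. By (9) and $\|w_r-w_t\|_1\le2$, we also have $\|w_r-w_t\|_1^2\le2\mu\sum_{j=t}^{r-1}B_j^2$. Hence $E[(\delta_t^Ty_r)^2]\le2E[a_r^2]+O(m\mu)$. Averaging over $r$ and $t$ and using (4) yields
$$\langle\delta^TR\delta\rangle\le2\zeta+O(m\mu+\gamma_m).$$
By (11), the left side tends to zero with $\mu$, since $m$ is arbitrary.

Put $\eta_t=\min(1,\beta_t+\mu B_t^2)$. By (12), $\langle\eta\rangle\to0$ as $\mu\to0$. Since $\eta_t\le1$ and the $B_t^4$ are uniformly integrable, also $\omega\triangleq\langle\eta B^4\rangle\to0$. Moreover, (9) and $\|\delta_t\|_\infty\le\beta_t$ give
$$\|w_t(s)-w_o\|_1=O(\eta_t)\qquad\text{for }|s|\le\mu|e_t|.\tag{13}$$

*3) The lower bound:* Let $G_t=e^{-D_t}$. Since $0\le D_t\le\beta_t$, we have $1-\eta_t\le G_t\le1$. The second derivative of $e^{-x}$ is at most one on $[0,\infty)$, so
$$G_{t+1}-G_t\le-G_t\Delta_t+\tfrac12\Delta_t^2.$$
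The left side averages to zero because $G_t$ is bounded. By the mean value theorem and (13), $\Delta_t=\mu e_t(w_t(s)-w_o)^Ty_t=O(\mu\eta_tB_t^2)$ for some $|s|\le\mu|e_t|$. As $G_t$ is $\mathcal F_t$-measurable, (8) and (10) now give
$$0\le\mu\langle Ga^2\rangle-\frac{\mu^2}2\langle Ge^2v\rangle+O(\mu^2\omega).$$
We use $G_t\le1$ in the first term and $G_t\ge1-\eta_t$ in the second. Together with (11), this proves
$$\zeta=\frac\mu2\langle e^2v\rangle+O(\mu\omega).\tag{14}$$

*4) Solving for the MSE:* The map $J(\cdot)$ is Lipschitz on the simplex, and $JSJ=J$. By (13), both $v_t$ and $q_t$ therefore equal $y_t^TJy_t+O(\eta_tB_t^2)$. Since $E[y_t^TJy_t]\to\tau$ and $E[e_t^2]$ is bounded, asymptotic uncorrelatedness gives
$$\langle e^2v\rangle=\langle e^2q\rangle+O(\omega)=\tau\,\mathrm{MSE}+O(\omega).$$
Substituting in (14) and (8), we obtain $(2-\mu\tau)\,\mathrm{MSE}=2\sigma_n^2+O(\mu\omega)$. Since $\omega\to0$, this is (6). ■

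*Remark 2:* Suppose that $y_t$ is independent of $\mathcal F_t$, as in the derivation of [1]. Then $\langle\delta^TR\delta\rangle=\zeta$, so (11) and (12) give $\langle\eta^2\rangle=O(\mu)$. If $\sup_tE[B_t^8]<\infty$, Cauchy–Schwarz gives $\omega=O(\sqrt\mu)$, and the remainder in (6) is $O(\mu^{3/2})$.

Under the same independence, the remainder vanishes for small $\mu$ when $\sigma_n^2=0$. Indeed, $\langle n^2\|y\|_\infty^2\rangle=0$ by uniform integrability, while $\langle a^2\|y\|_\infty^2\rangle=O(\langle\|\delta\|_\infty^2\rangle)=O(\zeta)$ by (12). Then (11) gives $\zeta=O(\mu\zeta)$, so $\zeta=0$.

## Appendix B: Proof of Lemma 1

By (1), the weight of a pruning is proportional to the product of $L_c$ over its nodes. A pruning of the subtree at an internal node $c$ is either $\{c\}$ or a choice of one pruning for each child. By induction, $Z_c$ is therefore the total unnormalized weight of these prunings.

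A pruning drawn with probability proportional to its weight equals $\{c\}$ with probability $L_c/Z_c$. Otherwise, its parts in the children's subtrees are independent and drawn by the same rule. Taking the expected output gives (7).

After $d_t$ is revealed, only the $h+1$ active nodes change, and we update them from the leaf to the root. The stored product at $c_i$ is multiplied by the ratio of the new and old values of $Z_{c_{i+1}}$, so each node costs $O(1)$ operations. ■
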